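\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\LL}{\mathcal{L}_{rd}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}

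\begin{document}

\title{On the elastic moduli of spread-out spring networks\\
related to sparse random block matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $d\ge2$ and $Z>0$, we join the points of a Poisson process of intensity $\rho$ in $\R^d$ by identical unstressed harmonic springs, independently with probabilities $Z\varphi(x-y)/\rho$. Here $\varphi$ is a bounded radial density of compact support, bounded below on some open set. We find the elastic moduli of this network in the spread-out limit, where first the volume and then $\rho$ tend to infinity, while $d$ and the mean coordination number $Z$ stay fixed. They are determined by the limiting spectral distribution of the sparse block Laplacian with $d\times d$ rank-one blocks. In particular, the static moduli per particle converge to explicit multiples of
$$
s_d(Z)=\max_{t\ge0}\Big\{\E(\Pi_t-d)_+-\frac{t^2}{2Z}\Big\},
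$$
where $\Pi_t$ is a Poisson variable of mean $t$. This proves for the model the formula of Zaccone and Scossa-Romano, with $Z-2d$ corrected to $2s_d(Z)$. We also show that for all large finite $\rho$ the moduli are exactly zero if $Z$ is below the $d$-orientability threshold of random graphs, and positive if $Z$ is above it.
\end{abstract}

\section{Introduction}\label{s:intro}

In \cite{CKMZ,PC,DL}, the vibrations of an amorphous solid were modelled by the $rd\times rd$ block Laplacian
\begin{equation}\label{L}
\LL=\sum_{1\le k<l\le r}\xi_{kl}Y^{kl}Y^{kl\,T},\qquad
Y^{kl}=\big((\delta_{jk}-\delta_{jl})\vv^{kl}\big)_{j=1}^r .
\end{equation}
Here $\xi_{kl}$ are $0/1$ variables of mean $p_r$, the vectors $\vv^{kl}$ are uniform on the unit sphere of $\R^d$, and all of them are independent (see also \cite{Par,BPPS}). Dembczak-Ko{\l}odziejczyk and Lytova \cite{DL} proved, for a wider class of vectors, that the empirical spectral distribution $N_{\LL}$ converges in probability to a Marchenko--Pastur law when $d\to\infty$ and $rp_r/d\to c$.

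A solid differs from (\ref{L}) in that $d$ is fixed, the springs have a finite range, and their directions are dictated by the positions of the particles. Moreover, the works \cite{LM,ZS} which led to (\ref{L}) ask for its {\it elastic moduli}. Zaccone and Scossa-Romano \cite{ZS} replaced every projector $\vv\vv^T$ in the Hessian by its mean $I_d/d$. For a three-dimensional network of density $\rho$ and mean coordination number $Z$, with springs of unit stiffness and length $b$, this approximation gave the shear and bulk moduli
\begin{equation}\label{ZS}
\mu=\tfrac1{30}\rho b^2(Z-6),\qquad K=\tfrac1{18}\rho b^2(Z-6).
\end{equation}
The linear law in $Z-2d$ is also predicted by the effective medium theory of elastic percolation \cite{FS,FTG}, and by counting states of self-stress \cite{Wy}.

In this paper we compute the moduli of a network embedded in $\R^d$, for every fixed $d\ge2$ and $Z>0$, in the limit where the springs are long compared with the distance between particles. The kernel is chosen from the following class.

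\medskip
\noindent{\bf Assumption 1.} {\it $\varphi$ is a bounded radial probability density on $\R^d$. It vanishes for $|x|\ge D$, and $\varphi\ge c_0>0$ on some non-empty open set.}
\medskip

Let $X$ be a Poisson process in $\R^d$ of intensity $\rho\ge Z\|\varphi\|_\infty$. Given $X$, each pair $e=xy$ of its points is an edge of the graph $G=(X,E)$ independently with probability
$$
p_e=Z\varphi(x-y)/\rho .
$$
The mean degree is $Z$ for every $\rho$. For a displacement $u=(u_x)_{x\in X}$, $u_x\in\R^d$, and a symmetric $d\times d$ matrix $A$ (the strain), put
$$
\vv_{xy}=\frac{x-y}{|x-y|},\qquad (Y^e,u)=\vv_{xy}\cdot(u_x-u_y),\qquad a_e=\vv_{xy}\cdot A(x-y).
$$
Thus $a_e+(Y^e,u)$ is the linearized elongation of $e$ when every $x$ is moved by $Ax+u_x$. For $\La=[0,L)^d$, $L\in\N$, and $\la\ge0$ define
\begin{equation}\label{W}
\begin{split}
\EE_\La(A,\la)&=\min_{\supp u\subset\La}\Big\{\sum_{e\in E,\ e\cap\La\ne\emptyset}\big(a_e+(Y^e,u)\big)^2+\la\|u\|^2\Big\},\\
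W_\rho(A,\la)&=\lim_{L\to\infty}\frac{\EE_\La(A,\la)}{\rho|\La|}.
\end{split}
\end{equation}
The limit exists in $L^1$ and is a non-random quadratic form in $A$ (Lemma \ref{l:thermo}). The elastic energy per unit volume is $\frac12\rho W_\rho(A,0)$, so the coefficients of this form are the static moduli. A positive $\la$ damps the non-affine part $u$ of the displacement.

Let $\Pi_t$ denote a Poisson variable of mean $t$, let $b^2=\int|\zeta|^2\varphi(\zeta)d\zeta$, and introduce
\begin{gather*}
Q(A)=\int\frac{(\zeta\cdot A\zeta)^2}{|\zeta|^2}\varphi(\zeta)d\zeta
=\frac{b^2}{d(d+2)}\big(2\Tr A^2+(\Tr A)^2\big),\\
s_d(Z)=\max_{t\ge0}\Big\{\E(\Pi_t-d)_+-\frac{t^2}{2Z}\Big\},\qquad
Z_d=\min_{t>0}\frac{t^2}{2\,\E(\Pi_t-d)_+}.
\end{gather*}
The function $s_d$ is continuous, and it is positive exactly for $Z>Z_d$. The number $Z_d<2d$ is the threshold for $d$-orientability of the Erd\H{o}s--R\'enyi graph \cite{CSW,FR}. One has $Z_2\approx3.588$ and $Z_3\approx5.755$.

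We first express the damped response through the spectrum of (\ref{L}).

\begin{theorem}\label{t:1}
Fix $d\ge2$ and $Z>0$. As $r\to\infty$ and $rp_r\to Z$, the measures $N_{\LL}$ converge weakly in probability to a non-random probability measure $N_{d,Z}$. The function
\begin{equation}\label{m}
m(\la)=\frac Z2-d\int_{(0,\infty)}\frac{x}{x+\la}\,N_{d,Z}(dx),\qquad\la\ge0,
\end{equation}
satisfies $m(0)=s_d(Z)$. Under Assumption 1, for every $A$ and every $\la>0$,
\begin{equation}\label{damped}
\lim_{\rho\to\infty}W_\rho(A,\la)=m(\la)Q(A).
\end{equation}
\end{theorem}

The main theorem says that (\ref{damped}) remains true without damping.

\begin{theorem}\label{t:2}
Let $d\ge2$, $Z>0$, and let $\varphi$ satisfy Assumption 1. Then for every symmetric matrix $A$
$$
\lim_{\rho\to\infty}W_\rho(A,0)=s_d(Z)\,Q(A).
$$
\end{theorem}

\begin{remark}
Theorem \ref{t:1} is a local statement, and Theorem \ref{t:2} is not. Suppose that we cut all springs crossing the faces of a cubic grid whose mesh tends to infinity with $\rho$. This changes neither the limiting spectral distribution of the Hessian nor the limit (\ref{damped}), but the static moduli become zero. So one has to prove that a vanishing fraction of soft modes, of arbitrarily long wavelength, cannot release a finite part of the energy.
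\end{remark}

The transition from a floppy to an elastic network takes place already at finite $\rho$, and its position tends to $Z_d$.

\begin{theorem}\label{t:3}
Let $d\ge2$, $Z\ne Z_d$, and let $\varphi$ satisfy Assumption 1. There is $\rho_0=\rho_0(d,\varphi,Z)$ such that for all $\rho\ge\rho_0$ and all symmetric $A\neq0$:

(i) if $Z<Z_d$, then $W_\rho(A,0)=0$;

(ii) if $Z>Z_d$, then $W_\rho(A,0)\ge\frac12s_d(Z)Q(A)>0$.
\end{theorem}

\noindent{\bf Examples.}
1. By Theorem \ref{t:2}, the shear and bulk moduli per particle tend to $b^2s_d(Z)/(d(d+2))$ and $b^2s_d(Z)/d^2$. For $d=3$ this is (\ref{ZS}), constants included, with $Z-6$ replaced by $2s_3(Z)$. By Theorem \ref{t:1},
$$
2s_d(Z)=Z-2d+2d\,N_{d,Z}(\{0\}),
$$
so the correction counts the zero modes of (\ref{L}). It is $O(Z^{d-1}e^{-Z})$ for large $Z$, but it moves the point where the moduli vanish from $2d$ to $Z_d$.

2. Let $Z=cd$ and $d\to\infty$. Theorem 1.4 of \cite{DL}, applied with $r=r(d)$ growing fast enough, shows that the Stieltjes transform of $N_{d,cd}$ tends to the Stieltjes transform $f$ solving $2zf^2+(z+2-c)f+1=0$. Hence for $\la>0$
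$$
d^{-1}m(\la)\to\tfrac14\Big(c-2-\la+\sqrt{(c-2+\la)^2+8\la}\Big).
$$
At the isostatic point $c=2$ this behaves as $\sqrt{\la/2}$ for small $\la$.
\medskip

We know of no earlier rigorous evaluation of the moduli of such a network. Homogenization theorems for spring networks, such as those of \cite{NV}, assume a discrete Korn inequality. It fails here, since a positive fraction of the particles can move at no cost. Rigorous results on rigidity percolation, such as \cite{Hol}, concern rigid clusters and not their stiffness. Closest to our work are the theorems of Kasiviswanathan, Moore and Theran \cite{KMT} ($d=2$) and Peled \cite{Pel} (all $d$), by which the Erd\H{o}s--R\'enyi graph has its generic rigidity transition at $Z_d$. Peled also found the rank of its rigidity matrix. Our identity $m(0)=s_d(Z)$ is the counterpart of that formula for (\ref{L}), and its proof follows the method of \cite{BLS,Pel}. For ordinary connectivity, the analogue of Theorem \ref{t:3} is Penrose's theorem on spread-out percolation \cite{Pen,BJR}. We obtain no rate of convergence in $\rho$, and no information on the critical behaviour at finite $\rho$.

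Theorems \ref{t:1}, \ref{t:2} and \ref{t:3} are proved in Sections \ref{s:t1}, \ref{s:t2} and \ref{s:t3}. Section \ref{s:t1} also sets up the tools used in the other two.

\section{Proof of Theorem \ref{t:1}}\label{s:t1}

Both models converge locally to the same random tree. On this tree a sign symmetry turns the energy into a trace (Lemma \ref{l:sign}), which gives (\ref{damped}). The value $m(0)$ is found in Lemma \ref{l:atom}. We begin with the definition of $W_\rho$.

\begin{lemma}[Infinite volume]\label{l:thermo}
The limit in (\ref{W}) exists in $L^1$ and is a non-random quadratic form in $A$.
\end{lemma}

\begin{proof}
Write $\EE_\La=\sum a_e^2-\mathcal F_\La$. The sum obeys the law of large numbers, and $0\le\mathcal F_\La\le\sum a_e^2$. The quantity $\mathcal F_\La$ increases with the set $\La$. Over sets at distance at least $2D$ it is additive, with independent terms. Hence $\mathcal F_\La$ dominates a sum of $\lfloor L/(l+2D)\rfloor^d$ independent copies of $\mathcal F_{[0,l)^d}$, for every $l$. With $\mathcal F_\infty=\limsup_l l^{-d}\E\mathcal F_{[0,l)^d}$ we get $\E(\mathcal F_\infty-L^{-d}\mathcal F_\La)_+\to0$. By the definition of $\mathcal F_\infty$, this implies convergence in $L^1$. Finally, each $\EE_\La$ is a quadratic form in $A$.
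\end{proof}

Let $T_x$ be the Galton--Watson tree with offspring $\Pi_Z$ and root at $x\in\R^d$, in which each child is displaced from its parent by an independent vector of density $\varphi$. Trees with different roots are independent, and $T_{xy}$ is $T_x\cup T_y$ with the edge $xy$ added.

Insert finitely many points into $X$ and explore their neighbourhoods in $G$ breadth first. The new neighbours of a vertex $y$ form a Poisson process. Its intensity at $z$ is $Z\varphi(z-y)\prod(1-p_{zy'})$, where $y'$ runs over the vertices treated before. Given the resulting forest, the other pairs of its vertices are edges independently, with probabilities $O(1/\rho)$. So the forest is dominated by independent trees $T_x$, and to any fixed depth the neighbourhoods converge to these trees in total variation.

Call a function of one or two vertices {\it local} if it is determined by their embedded neighbourhoods of a fixed depth. Let $h$ be bounded, local, and zero unless its arguments lie in a bounded set. Computing two moments by the Mecke formula \cite{LP}, we get, in $L^2$ as $\rho\to\infty$,
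\begin{equation}\label{LLN}
\begin{split}
\frac1\rho\sum_{x}h(x,G)&\to\int\E h(x,T_x)\,dx,\\
\frac1{\rho^2}\sum_{x\ne y}h(x,y,G)&\to\iint\E h(x,y,T_x\cup T_y)\,dx\,dy,\\
\frac1\rho\sum_{x}\sum_{y:\,xy\in E}h(x,y,G)&\to Z\iint\varphi(x-y)\,\E h(x,y,T_{xy})\,dx\,dy .
\end{split}
\end{equation}
The edge directions of $T_x$ are independent and uniform. Hence the same laws of large numbers hold for the model (\ref{L}), with $r$ in place of $\rho$ and without the integrals, for functions of the graph and the directions.

In all these networks, $R$ denotes the matrix whose rows are the vectors $Y^e$ of the edges present. For the model (\ref{L}) we write $R_r$, so that $\LL=R_r^TR_r$. A local rule is {\it symmetric} if it uses only the graph and the lines $\R\vv_{xy}$ of its edges, and is invariant under a common rotation of these lines.

\begin{lemma}[Sign symmetry]\label{l:sign}
Let $\widetilde R$ be obtained from $R$ by deleting rows and blocks of columns according to a symmetric rule. Let $h$ be a polynomial, and extend $h(\widetilde R\widetilde R^T)$ by zeros to the deleted edges. Then on $T_{xy}$, with $e=xy$,
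$$
\E\big(h(\widetilde R\widetilde R^T)a\big)_e=a_e\,\E\,h(\widetilde R\widetilde R^T)_{ee},
$$
and the last expectation does not depend on $x,y$.
\end{lemma}

\begin{proof}
Condition on the abstract tree and take an edge $e'\ne e$. Reverse the displacement along $e'$, translating the subtree behind it. This preserves the law, the outcome of the rule, and the vector $a$. It changes the sign of $Y^{e'}$ and of no other row. Hence $h(\widetilde R\widetilde R^T)_{ee'}a_{e'}$ changes sign and has mean zero. The last assertion follows from rotation invariance.
\end{proof}

Given $M$, let $R^-$ be $R$ without the edges touching a vertex of degree greater than $M$, and let $R^+$ be $R$ without the columns of these vertices. Then $\|R^\pm\|_{op}^2\le2M$. For $R_r$, the expected number of deleted rows and columns is at most $\varepsilon_Mr$, where $\varepsilon_M\to0$ as $M\to\infty$. The spectral moments of $(R_r^-)^TR_r^-$ are averages of bounded local functions, so they converge in probability. By the rank inequality, $N_{d,Z}$ exists.

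Let $\la>0$ and $h_\la(x)=\la/(\la+x)$. Since $R_rR_r^T$ and $\LL$ have the same non-zero eigenvalues,
\begin{equation}\label{mtrace}
m(\la)=\lim_{r\to\infty}r^{-1}\E\Tr h_\la(R_rR_r^T).
\end{equation}
For any finite matrix $R$ and vector $y$ we have
\begin{equation}\label{var}
\min_u\big\{\|y+Ru\|^2+\la\|u\|^2\big\}=(y,h_\la(RR^T)y).
\end{equation}
Let $R_\La$ have as rows the edges meeting $\La$, and as columns the vertices in $\La$. Removing springs lowers the energy and pinning vertices raises it, so
$$
\big(a,h_\la(R^-_\La R_\La^{-\,T})a\big)\le\EE_\La(A,\la)\le\big(a,h_\la(R^+_\La R_\La^{+\,T})a\big),
$$
where $R^{\pm\,T}=(R^\pm)^T$. For a polynomial $h$, stationarity, (\ref{LLN}) and Lemma \ref{l:sign} give
\begin{align*}
\lim_{\rho\to\infty}\lim_{L\to\infty}\frac{\E(a,h(R^\pm_\La R_\La^{\pm\,T})a)}{\rho|\La|}
&=Q(A)\,\frac Z2\,\E\,h(R^\pm R^{\pm\,T})_{ee}\\
&=Q(A)\lim_{r\to\infty}\frac1r\E\Tr h(R_r^\pm R_r^{\pm\,T}).
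\end{align*}
Approximate $h_\la$ by polynomials uniformly on $[0,2M]$. By interlacing, deleting one row or column of $R_r$ changes the trace in (\ref{mtrace}) by at most one. Hence all limit points of $W_\rho(A,\la)$ are within $\varepsilon_MQ(A)$ of $m(\la)Q(A)$, and (\ref{damped}) follows.

\medskip
We turn to $m(0)$. For a network $H$, a finite set $V$ of vertices and a load $f$, define the {\it compliance}
$$
g(f;H,V)=\sup_{\supp u\subset V}\Big\{2(f,u)-\sum_{e\in H}(Y^e,u)^2\Big\}\in[0,\infty].
$$
It increases with $V$ and decreases with $H$. Suppose that $u^0$ minimizes $\sum_{e'\in H}(y_{e'}+(Y^{e'},u))^2$ over $u$ supported in $V$, where the sum is over the edges meeting $V$. For a new edge $e$ put $t=y_e+(Y^e,u^0)$ and $g=g(Y^e;H,V)$. Changing $(Y^e,u)$ by $\delta$ costs $\delta^2/g$. So, when $e$ is added to $H$,
\begin{equation}\label{rankone}
\text{the minimum grows by }\frac{t^2}{1+g},\quad\text{and new minimizers have }y_e+(Y^e,u)=\frac t{1+g}.
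\end{equation}

Let $\ga_x^j(\vv)$ be the compliance of a unit force $\vv$ applied at $x$, where $V$ consists of the vertices at graph distance less than $j$ from $x$. Put $\bar\ga_x^j=\sup_{|\vv|=1}\ga^j_x(\vv)$. These quantities increase with $j$ to limits $\ga_x(\vv)$ and $\bar\ga_x$. At the root $o$ of the tree, the law of $(\ga_o^j(\vv))_j$ does not depend on $\vv$. We write $\ga^j,\ga$ and $\ga'^j,\ga'$ for two independent copies.

Let $\vv_i$ be the directions of the edges at $o$, and let $\ga_i^j$ be the compliance of $\vv_i$ in the subtree of the $i$th child. By (\ref{rankone}) we have the cavity recursion of \cite{Par,BPPS},
\begin{equation}\label{rec}
\ga_o^{j+1}(\vv)=\sup_{w\in\R^d}\Big\{2\vv\cdot w-\sum_i\frac{(\vv_i\cdot w)^2}{1+\ga_i^j}\Big\}.
\end{equation}
As suprema commute, it also holds for $j=\infty$. By isotropy, $\ga^j_i$ is independent of $\vv_i$.

Put $s=s_d(Z)$ and
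$$
\psi(q)=\p(\Pi_{Zq}\ge d),\qquad F(q)=\E(\Pi_{Zq}-d)_+-\frac Z2q^2=Z\int_0^q(\psi(t)-t)\,dt .
$$
The sequence $q_0=1$, $q_{j+1}=\psi(q_j)$ decreases to the largest fixed point $q_*$ of $\psi$. The function $\psi$ is first convex and then concave, and $\psi'(0)=0$. Hence $s=\max F=\max\{0,F(q_*)\}$, and $q_*$ is the only maximizer if $s>0$. Also,
\begin{equation}\label{Ffix}
F(q)=\frac Z2q^2-d\,\p(\Pi_{Zq}\ge d+1)\qquad\text{if }\psi(q)=q.
\end{equation}

We shall use Maxwell's count: if a set $S$ of vertices of a finite network spans $e(S)$ edges, then
\begin{equation}\label{Max}
\dim\ker R^T\ge e(S)-d|S| .
\end{equation}
For a locally defined set $S$, the density of the right-hand side on the tree is
$$
\ex(S)=\E\big[\tfrac12\deg_S(o)-d;\ o\in S\big].
$$
A {\it round of peeling} removes all vertices of degree at most $d$. Let $X_j$ be the set of vertices surviving $j$ rounds. Call a rooted tree {\it $j$-full} if it contains a complete $d$-ary tree of height $j$ with the same root. For $T_x$ this has probability $q_j$. The root lies in $X_j$ if and only if at least $d+1$ of its subtrees are $(j-1)$-full. Both ends of $xy$ in $T_{xy}$ lie in $X_j$ if and only if $T_x$ and $T_y$ are $j$-full. So, by (\ref{Ffix}),
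\begin{equation}\label{exX}
\ex(X_j)=\frac Z2q_j^2-d\,\p(\Pi_{Zq_{j-1}}\ge d+1)\to F(q_*),\qquad j\to\infty.
\end{equation}

\begin{lemma}[The atom at zero]\label{l:atom}
We have
$$
m(0)=\frac Z2\,\E\frac1{1+\ga+\ga'}=s .
$$
If $s>0$, then $\p(\bar\ga_o<\infty)=q_*$.
\end{lemma}

\begin{proof}
Let $q=\p(\ga<\infty)$. The number $\nu$ of children of $o$ with $\ga_i<\infty$ is distributed as $\Pi_{Zq}$. Put $H_o=\sum_i\vv_i\vv_i^T/(1+\ga_i)$. By (\ref{rec}), almost surely $\ga_o(\vv)=\vv\cdot H_o^{-1}\vv$ if $\nu\ge d$, and $\ga_o(\vv)=\infty$ for a given $\vv$ otherwise. Thus $q=\psi(q)=\p(\bar\ga_o<\infty)$. Write $d=\Tr H_o^{-1}H_o$ as a sum over the children. The Mecke formula and the rank-one formula for the inverse give
$$
d\,\p(\nu\ge d+1)=\E\Big[\sum_i\frac{\vv_i\cdot H_o^{-1}\vv_i}{1+\ga_i};\ \nu\ge d+1\Big]
=Z\,\E\Big[\frac{\ga}{1+\ga+\ga'};\ \ga,\ga'<\infty\Big].
$$
By the symmetry in $\ga,\ga'$ and (\ref{Ffix}), it follows that $\frac Z2\E(1+\ga+\ga')^{-1}=F(q)$.

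Apply (\ref{var}) to $R_r$ and $y=\1_e$, and restrict $u$ to the vertices at distance less than $j$ from the ends of $e$. This bounds $h_\la(R_rR_r^T)_{ee}$ by a local function with values in $[0,1]$. On $T_{xy}$ this function decreases to $(1+\ga^j+\ga'^j)^{-1}$ as $\la\to0$, by (\ref{rankone}). Letting $r\to\infty$, $\la\to0$ and $j\to\infty$ in (\ref{mtrace}), we get $m(0)\le F(q)\le s$.

On the other hand, $\Tr h_\la(R_rR_r^T)\ge\dim\ker R_r^T$. So (\ref{Max}) and (\ref{exX}) give $m(0)\ge\max\{0,F(q_*)\}=s$. Therefore $m(0)=F(q)=s$, and $q=q_*$ if $s>0$. This completes the proof of the lemma and of Theorem \ref{t:1}.
\end{proof}

\section{Static moduli. Proof of Theorem \ref{t:2}}\label{s:t2}

Since $W_\rho(A,0)\le W_\rho(A,\la)$, Theorem \ref{t:1} gives $\limsup W_\rho(A,0)\le sQ(A)$. It remains to prove the lower bound for $Z>Z_d$. In this section $\la=0$, and $u$ is the minimizer of least norm in (\ref{W}).

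The scheme is as follows. Differentiation in $Z$ controls the elongations under $u$ of all pairs of small compliance, whether or not they are edges. Such pairs form a dense graph (Lemma \ref{l:stiff}), for which a Korn inequality holds away from rare defects (Lemma \ref{l:korn}). So $u$ is close to a smooth field of bounded strain on most of a certain set $S$. We then test $u$ against an approximate self-stress carried by $S$. The defects are bypassed by means of Lemma \ref{l:airy}.

For a pair $e=xy$ meeting $\La$, let $\Delta_e\ge0$ be the difference between the values of $\EE_\La$ with and without the edge $e$. Given $X$, the mean of $\EE_\La$ is affine in each $p_e$. Therefore
$$
w(Z):=\frac{\E\,\EE_\La}{\rho|\La|}=\int_0^ZJ(Z')\,dZ',\qquad
J(Z)=\frac1{\rho^2|\La|}\E\sum_{e=xy}\varphi(x-y)\Delta_e .
$$
By (\ref{rankone}), both for $e\in E$ and for $e\notin E$,
\begin{equation}\label{Delta}
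\Delta_e\ge\frac{(a_e+(Y^e,u))^2}{1+g(Y^e;G-e,X\cap\La)} .
\end{equation}

\begin{lemma}\label{l:main}
Let $Z>Z_d$. If $\rho,L\to\infty$ along a sequence on which $J(Z)\le J_0<\infty$, then $\liminf w(Z)\ge s_d(Z)Q(A)$.
\end{lemma}

The theorem follows by the monotonicity trick known from \cite{Str}. Choose $\rho,L\to\infty$ so that $w(Z)\to\liminf W_\rho(A,0)$. By Fatou's lemma, for almost every $Z'\in(Z_d,Z)$ the values $J(Z')$ are bounded along a subsequence. Since $w(Z)\ge w(Z')$, Lemma \ref{l:main} gives $\liminf W_\rho(A,0)\ge s_d(Z')Q(A)$. Now let $Z'\to Z$.

\medskip
The rest of the section is the proof of Lemma \ref{l:main}. For $k\in\Z^d$ let $B_k=k+[0,1)^d$ and $B_k^*=k+[-1,2)^d$. By Assumption 1, $\varphi\ge c_0$ on an open annulus, and this annulus contains the edge vectors of a regular simplex. A dilation of the model multiplies $w$ and $Q$ by the same factor. So, changing $c_0$ and $D$, we may assume that there are $k_1,\dots,k_d\in\Z^d$ with the following property:
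\begin{equation}\label{simplex}
\begin{gathered}
\text{any points }z_0\in\overline{B_0^*},\ z_1\in\overline{B_{k_1}},\dots,z_d\in\overline{B_{k_d}}\text{ are affinely independent,}\\
\text{and }\varphi(z_i-z_{i'})\ge c_0\text{ for }i\ne i'.
\end{gathered}
\end{equation}

Fix $\eta\in(0,s/2)$ and consider the set
$$
S=\{x\in X_j:\ \deg x\le M,\ \bar\ga_x^j\le M\},
$$
which is given by a symmetric local rule. On the tree, each of the events $o\in X_j$ and $\bar\ga_o\le M$ almost surely implies that the tree is $j$-full; for the second one this follows from (\ref{rec}). Hence
$$
\p(o\in X_j\setminus S)\le q_j-\p(\bar\ga_o\le M)+\p(\Pi_Z>M).
$$
By Lemma \ref{l:atom}, this tends to zero as $j,M\to\infty$. By (\ref{exX}) and the Cauchy--Schwarz inequality, we can fix $M$ so that for all large $j$
\begin{equation}\label{exS}
\ex(S)\ge s-\eta,\qquad\text{and hence}\qquad\p(o\in S)\ge s/M .
\end{equation}

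After $M$ we shall choose a large integer $n$, then a small $\beta>0$, and then large integers $j$ and $l>D+1$. {\it Constants $C$ may depend on $d,\varphi,Z,A,J_0$ and $M$, but not on $n,\beta,j,l,\rho,L$.} The symbol $o(1)$ refers to $\rho,L\to\infty$ with everything else fixed.

For a cube $K$ and a pair $e\subset X\cap K$, let $g^K_e=g(Y^e;G[K]-e,X\cap K)$, where $G[K]$ is the graph induced on $X\cap K$. This is the compliance with free boundary. It decreases with $K$, and
\begin{equation}\label{free}
g(Y^e;G-e,V)\le g_e^K\qquad\text{for every finite }V.
\end{equation}
Consider an ordered pair $(x,y)$ of points of $S$ with $\varphi(x-y)\ge c_0$, and let $x\in B_k$. Call the pair {\it stiff} if $g_{xy}^{K}\le4M+1$ for $K=k+[-l,l]^d$, and {\it soft} otherwise. Put
$$
\DD=\frac1{\rho^2}\sum_{(x,y)\ \mathrm{stiff}}(Y^{xy},u)^2 .
$$
Only pairs meeting $\La$ contribute. For them $(Y^e,u)^2\le(8M+4)\Delta_e+2a_e^2$, by (\ref{Delta}) and (\ref{free}). So the hypothesis $J(Z)\le J_0$ gives
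\begin{equation}\label{D}
\E\,\DD\le C|\La| .
\end{equation}

In the next lemma we use the edges as a random sample of all pairs. For ranks, this idea appears in \cite{LNPR,Pel}.

\begin{lemma}[Most pairs are stiff]\label{l:stiff}
Let $\beta>0$. If $j$ and $l$ are large enough, then with probability $1-o(1)$ there are at most $\beta\rho^2$ soft pairs $(x,y)$ with $x\in B_0$.
\end{lemma}

\begin{proof}
Let $K=[-l,l]^d$. For pairs $e\subset X\cap K$ put $f_e=(1+g_e^K)^{-1}$ and $\xi_e=\1_{\{e\in E\}}$, and let $\omega_e$ be half the number of ends of $e$ in $B_0$. Consider
$$
\Sigma=\sum_e\omega_e\xi_ef_e,\qquad\Sigma'=\sum_e\omega_ep_ef_e .
$$
Let $P$ be the orthogonal projection on $\ker R^T$ for the network $G[K]$. For an edge $e$ we have $P_{ee}=\min_u\|\1_e+Ru\|^2=f_e$, by (\ref{rankone}). Adding an edge increases $P$ by a projection of rank at most one.

We first bound $\E\Sigma$. Let $K'=[0,l)^d$. Then $K'\subset k+K$ whenever $B_k\subset K'$. By stationarity, $l^d\E\Sigma$ is therefore at least the mean of $\sum_{e\in G[K']}(1+g_e^{K'})^{-1}$. This sum equals $\dim\ker R^T$ for $G[K']$. Apply (\ref{Max}) to $X_i\cap K'$, and let $\rho\to\infty$ and then $i\to\infty$. The mean number of edges leaving $K'$ is at most $C\rho l^{d-1}$, so (\ref{exX}) yields
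$$
\E\Sigma\ge\rho\,(s-C/l-o(1)).
$$

Next, $\V\Sigma=O(\rho)$ for fixed $l$. Indeed, one edge changes $\Sigma$ by at most one. Divide $K$ into $\lceil\rho\rceil$ cells of equal volume. Then $G[K]$ is a function of independent inputs: the points of each cell, and the uniform marks deciding the edges for each pair of cells. The number of edges affected by resampling an input has second moment $O(1)$ in the first case and $O(1/\rho)$ in the second. The Efron--Stein inequality gives the claim.

To compare $\Sigma$ with $\Sigma'$, note that $f_e$ does not depend on $\xi_e$. Let $\partial_{e'}f_e\in[0,1]$ be its increment when $\xi_{e'}$ goes from $0$ to $1$. By the rank-one property of $P$, we have $\sum_{e\ne e'}\xi_e\partial_{e'}f_e\le1$. Conditionally on $X$, for $e\ne e'$,
\begin{align*}
\E(\xi_e-p_e)(\xi_{e'}-p_{e'})f_ef_{e'}&=p_e(1-p_e)p_{e'}(1-p_{e'})\,\E\,\partial_{e'}f_e\,\partial_ef_{e'}\\
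&\le p_{e'}\,\E\,\xi_e\partial_{e'}f_e .
\end{align*}
Summing, we get $\E(\Sigma-\Sigma')^2\le2\,\E\sum_e\omega_ep_e=Z\rho$. Thus $\Sigma'/\rho\ge s-C/l$ with probability $1-o(1)$.

Finally, let $g^j_e=g(Y^e;G-e,V)$, where $V$ consists of the vertices at distance less than $j$ from the ends of $e$. By (\ref{LLN}) and Lemma \ref{l:atom}, $\rho^{-1}\sum_e\omega_ep_e(1+g_e^j)^{-1}$ converges in probability to $s+\varepsilon_j$, where $\varepsilon_j\to0$ as $j\to\infty$. So with probability $1-o(1)$
$$
\frac1\rho\sum_e\omega_ep_e\Big(\frac1{1+g^j_e}-\frac1{1+g_e^K}\Big)\le\varepsilon_j+C/l .
$$
All terms are non-negative by (\ref{free}). If $x,y\in S$ are at graph distance greater than $2j$, then $g^j_{xy}\le\bar\ga^j_x+\bar\ga_y^j\le2M$. If such a pair is soft and $x\in B_0$, it contributes at least $1/(C\rho^2)$. The mean number of pairs with $x\in B_0$ at distance at most $2j$ is $O(\rho)$, and the lemma follows.
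\end{proof}

Mark $d+1$ small closed cubes in $B_0$ so that points chosen one from each are always affinely independent, and mark their translates in every $B_k$. Let $\kappa$ be their common volume multiplied by $s/(2M)$. Call $B_k$ {\it regular} if each of its marked cubes contains at least $\kappa\rho$ points of $S$, and at most $\beta\rho^2$ soft pairs start in $B_k$. By (\ref{LLN}), (\ref{exS}) and Lemma \ref{l:stiff}, this has probability $1-o(1)$. These events have a finite range of dependence, which does not depend on $\rho$.

Let $D_1=\max_i|k_i|_\infty$. The {\it defect set} $\BB$ is the union of the cubes $B_k$ such that some $B_{k'}$ with $|k'-k|_\infty\le D_1+1$ is not regular. We write $\nabla^s$ for the symmetrized gradient. Fix a smooth partition of unity $\chi_k=\chi(\cdot-k)\ge0$, $k\in\Z^d$, with $\chi$ supported in the interior of $B_0^*$.

\begin{lemma}[Korn inequality]\label{l:korn}
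There are finitely many bounded matrix functions $\Theta_i$, vanishing outside $B_0$ and depending only on $\chi$, such that the following holds for $\beta\le1/C$. There exist a smooth vector field $\bar u$ on $\R^d$, a set $\NN\subset S$ with at most $C\beta\rho$ points in each $B_k$, and numbers $c_{ki}$, such that
\begin{gather}
\nabla^s\bar u=\sum_{k,i}c_{ki}\Theta_i(\cdot-k)\quad\text{outside }\BB,\label{strain}\\
\sum_{k,i}c_{ki}^2+\frac1\rho\sum_{x\in S\setminus(\NN\cup\BB)}|u_x-\bar u(x)|^2\le C\DD.\label{korn}
\end{gather}
Both $\bar u$ and the $c_{ki}$ vanish outside a $C$-neighbourhood $\La^+$ of $\La$.
\end{lemma}

\begin{proof}
A {\it rigid motion} is an affine map $U$ with $\nabla^sU=0$. It satisfies $(Y^e,U)=0$ for all $e$. Call $k$ {\it good} if all $B_{k'}$ with $|k'-k|_\infty\le D_1$ are regular, and let $\DD_k$ be the part of $\DD$ coming from pairs that start in these cubes. Then $\sum_k\DD_k\le C\DD$.

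For a good $k$, choose $z_i\in S\cap B_{k+k_i}$, $i\le d$, independently and uniformly. Let $\NN_k$ be the set of $x\in S\cap B_k^*$ for which some pair $(x,z_i)$ is soft. By (\ref{simplex}), each of the pairs $(x,z_i)$ and $(z_i,z_{i'})$ is either soft or stiff. Some pair $(z_i,z_{i'})$ is soft with probability at most $C\beta$, and the mean of $|\NN_k|$ is at most $C\beta\rho$. The mean of the left-hand side below, restricted to stiff pairs, is at most $C\DD_k$. By Markov's inequality, we can fix the $z_i$ so that $|\NN_k|\le C\beta\rho$ and
$$
\sum_{i<i'}(Y^{z_iz_{i'}},u)^2+\frac1\rho\sum_{x\in S\cap B_k^*\setminus\NN_k}\ \sum_i(Y^{xz_i},u)^2\le C\DD_k .
$$

For the complete graph on $d$ affinely independent points, $R$ has rank $\binom d2$, and its kernel consists of the restrictions of rigid motions. By (\ref{simplex}) and compactness, its non-zero singular values are bounded below. So there is a rigid motion $U_k$ with $\sum_i|u_{z_i}-U_k(z_i)|^2\le C\DD_k$. For $x\in S\cap B_k^*$ the vectors $\vv_{xz_i}$ form a basis with bounded inverse, and
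$$
\vv_{xz_i}\cdot(u_x-U_k(x))=(Y^{xz_i},u)+\vv_{xz_i}\cdot(u_{z_i}-U_k(z_i)).
$$
Hence
\begin{equation}\label{local}
\frac1\rho\sum_{x\in S\cap B_k^*\setminus\NN_k}|u_x-U_k(x)|^2\le C\DD_k .
\end{equation}
If $u$ vanishes on all the cubes involved, or if $k$ is not good, we take $U_k=0$ and $\NN_k=\emptyset$.

Let $k,k'$ be good and $|k-k'|_\infty\le1$. For small $\beta$, each marked cube of $B_k$ contains at least $\kappa\rho/2$ points of $S\setminus(\NN_k\cup\NN_{k'})$. By (\ref{local}), at one of them $|U_k-U_{k'}|^2\le C(\DD_k+\DD_{k'})$. So the squared coefficients of the affine map $U_{k'}-U_k$, in the variable $x-k$, obey the same bound.

Put $\bar u=\sum_k\chi_kU_k$ and $\NN=\bigcup_k\NN_k$. If $B_k\not\subset\BB$, then all $k'$ with $|k'-k|_\infty\le1$ are good. On such a cube, $\nabla^s\bar u$ is the symmetric part of $\sum_{k'}(U_{k'}-U_k)(\nabla\chi_{k'})^T$. This gives (\ref{strain}) and the bound on the $c_{ki}$. The rest of (\ref{korn}) follows from (\ref{local}) by convexity.
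\end{proof}

We have no control of $\bar u$ on $\BB$. This is dealt with by a stress that avoids $\BB$, built from the classical Airy functions.

\begin{lemma}[Bypassing the defects]\label{l:airy}
For every constant symmetric matrix $\sigma_0$ and all large $\rho$, there is a random smooth field $\sigma_*$ of symmetric matrices such that $\operatorname{div}\sigma_*=0$, $\sigma_*=0$ on $\BB$, and $\sup_x\E|\sigma_*(x)-\sigma_0|^2=o(1)$.
\end{lemma}

\begin{proof}
Let $\chi_\BB$ be the sum of the $\chi_k$ for which $B_k^*$ meets $\BB$. It equals one near $\BB$. Let $\KK$ run over the connected components of the union of the corresponding closed cubes $\overline{B_k^*}$. Count paths of adjacent cubes and use the finite range of dependence. This shows that a given point lies in a component of diameter at least $t\ge1$ with probability at most $\varepsilon^t$, where $\varepsilon=o(1)$. In particular, all components are bounded. Choose a point $x_\KK$ in each.

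Take orthonormal coordinates in which $\sigma_0=\sum_i\mu_i\mathbf e_i\mathbf e_i^T$, and for each $i$ fix $i'\ne i$. For any smooth function $\Phi$ the field
$$
\mathcal A_i\Phi=\partial_{i'}^2\Phi\;\mathbf e_i\mathbf e_i^T+\partial_i^2\Phi\;\mathbf e_{i'}\mathbf e_{i'}^T-\partial_i\partial_{i'}\Phi\,(\mathbf e_i\mathbf e_{i'}^T+\mathbf e_{i'}\mathbf e_i^T)
$$
has zero divergence. Put
$$
\sigma_*=\sigma_0-\sum_\KK\sum_i\mu_i\,\mathcal A_i\Big(\tfrac12\1_\KK\chi_\BB\,\big((x-x_\KK)\cdot\mathbf e_{i'}\big)^2\Big).
$$
This field vanishes on $\BB$ and equals $\sigma_0$ outside the components. On $\KK$ we have $|\sigma_*-\sigma_0|\le C|\sigma_0|(\diam\KK)^2$, so the tail bound above finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:main}]
Let $R_S$ be the matrix of the network induced on $S$, and let $\pi(x)=(1-x/(2M))^n$. Define the trial stress $\tau=\pi(R_SR_S^T)a$, extended by zero to the other edges. It is local, and $|\tau_e|\le C2^n$. Put $\theta=\frac Z2\E\,\pi(R_SR_S^T)_{ee}$, computed on $T_{xy}$. By (\ref{LLN}) and Lemma \ref{l:sign}, the mean of $\sum\tau_ea_e$ per unit volume is $\rho(\theta Q(A)+o(1))$.

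On $[0,2M]$ we have $0\le\pi^2\le\pi$ and $x\pi(x)^2\le M/n$, and $\pi(0)=1$. So any finite network of degrees at most $M$ satisfies
$$
\|\tau\|^2\le(\tau,a),\qquad\|R^T\tau\|^2\le\frac Mn\|a\|^2,\qquad\Tr\pi(RR^T)\ge\dim\ker R^T .
$$
Apply this to the part of $S$ in a cube, and let the cube grow at fixed $\rho$. By locality, the boundary terms are negligible. Using (\ref{Max}) and (\ref{exS}), we obtain $\theta\ge s-\eta$ and
\begin{equation}\label{tau}
\begin{split}
\E\sum_{e\in E,\ e\cap\La\ne\emptyset}(2\tau_ea_e-\tau_e^2)&\ge\rho|\La|\big((s-\eta)Q(A)-o(1)\big),\\
\E\sum_{x\in X\cap B_k}|(R^T\tau)_x|^2&\le C\rho/n .
\end{split}
\end{equation}

For a bounded matrix function $\Theta$ of bounded support put
$$
\sigma(\Theta)=\frac1\rho\sum_{e=xy\in E}\tau_e|x-y|\int_0^1\vv_{xy}\cdot\Theta(y+t(x-y))\vv_{xy}\,dt .
$$
Again by (\ref{LLN}) and Lemma \ref{l:sign}, for every fixed $\Theta$ we have in $L^2$
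\begin{equation}\label{stress}
\sigma(\Theta)\to\int\Tr(\sigma_0\Theta)\,dx,\qquad
\sigma_0=\theta\int\frac{\zeta\cdot A\zeta}{|\zeta|^2}\,\zeta\zeta^T\varphi(\zeta)\,d\zeta .
\end{equation}

Let $\widetilde\tau_e=0$ if $e$ has an end in $\NN$ or its segment meets $\BB$, and let $\widetilde\tau_e=\tau_e$ otherwise. Define $\widetilde\sigma$ as $\sigma$, with $\widetilde\tau$ in place of $\tau$. Let $\nu_k$ be the number of edges with $\widetilde\tau_e\neq\tau_e$ whose segment meets $B_k$. Degrees in $S$ are at most $M$, and $\BB$ comes within distance $D$ of $B_k$ with probability $o(1)$. So, uniformly in $k$,
\begin{equation}\label{nu}
(\E\nu_k^2)^{1/2}\le\rho\,(C\beta+o(1)).
\end{equation}
The inequality $t^2\ge2\widetilde\tau_et-\widetilde\tau_e^2$, applied to every spring, gives
\begin{equation}\label{dual}
\begin{gathered}
\EE_\La\ge\sum_{e\in E,\ e\cap\La\ne\emptyset}(2\widetilde\tau_ea_e-\widetilde\tau_e^2)+2I_1+2I_2,\\
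I_1=(R^T\widetilde\tau,u-\bar u),\qquad I_2=\sum_e\widetilde\tau_e(Y^e,\bar u).
\end{gathered}
\end{equation}
By (\ref{nu}), the mean of the first sum differs from the one in (\ref{tau}) by at most $\rho|\La|(C4^n\beta+o(1))$.

The vector $R^T\widetilde\tau$ is supported on $S\setminus(\NN\cup\BB)$, and $u-\bar u$ is supported in $\La^+$. By (\ref{tau}) and (\ref{nu}), the mean squared norm of $R^T\widetilde\tau$ on $\La^+$ is at most $C\rho|\La|(n^{-1}+4^n\beta+o(1))$. So the Cauchy--Schwarz inequality, (\ref{korn}) and (\ref{D}) yield
$$
\E|I_1|\le C\rho|\La|\big(n^{-1}+4^n\beta+o(1)\big)^{1/2}.
$$

Integrating along each segment, we get $I_2=\rho\,\widetilde\sigma(\nabla^s\bar u)$. Let $\sigma_*$ be given by Lemma \ref{l:airy} for the matrix $\sigma_0$ of (\ref{stress}). Since $\bar u$ is smooth and has compact support, $\int\Tr(\sigma_*\nabla^s\bar u)\,dx=0$. Neither this integral nor $\widetilde\sigma$ depends on the values of $\nabla^s\bar u$ on $\BB$. Hence, by (\ref{strain}), with $\Theta_{ki}=\Theta_i(\cdot-k)$,
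$$
I_2=\rho\sum_{k,i}c_{ki}\Big(\widetilde\sigma(\Theta_{ki})-\int\Tr(\sigma_*\Theta_{ki})\,dx\Big).
$$
By (\ref{stress}), (\ref{nu}) and Lemma \ref{l:airy}, each bracket has $L^2$ norm at most $C2^n\beta+o(1)$, uniformly in $k$. Only $k\in\La^+$ occur, and $\E\sum c_{ki}^2\le C|\La|$. Thus $\E|I_2|\le\rho|\La|(C2^n\beta+o(1))$.

Take $\beta=4^{-n}/n$. Inserting these bounds in (\ref{dual}), we obtain
$$
\liminf w(Z)\ge(s-\eta)Q(A)-Cn^{-1/2}.
$$
Let $n\to\infty$ and then $\eta\to0$. This proves Lemma \ref{l:main} and Theorem \ref{t:2}.
\end{proof}

\section{The floppy phase. Proof of Theorem \ref{t:3}}\label{s:t3}

Part (ii) follows from Theorem \ref{t:2}, because $Q$ is positive definite and quadratic forms that converge pointwise converge uniformly on the unit sphere. From now on $Z<Z_d$, so that $F(q)<0$ for all $q>0$.

A vertex of degree at most $d$ can always relax its springs, so we want to show that peeling breaks the network into finite pieces. This cannot be seen on the tree, since $q_*>0$ for $Z$ close to $Z_d$. Instead we start from a large ball free of particles, which occurs somewhere in an infinite system, and show that it grows. The same mechanism, known as threshold saturation, is used in spatially coupled codes and hypergraphs \cite{KRU,Wal}. The one-dimensional step of Lemma \ref{l:front} is a version of the potential argument used there.

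Given $\ell$, define functions on $\R^d$ by
$$
h_0=\1_{\{|x|>\ell\}},\qquad h_{i+1}=\1_{\{|x|>\ell\}}\,\psi(\varphi*h_i).
$$
Then $h_i(x)$ is the probability that $T_x$ is $i$-full after its vertices in the ball $|y|\le\ell$ are deleted. It decreases with $i$.

\begin{lemma}[Growth of a hole]\label{l:front}
There are $k\in\N$ and $\ell_0$ such that for $\ell\ge\ell_0$ and all $i,n\ge0$
$$
h_{ki+n}(x)\le2Z^{-2}\,2^{-2^n}\qquad\text{if }|x|\le\ell+i-nD .
$$
\end{lemma}

\begin{proof}
Put $\Psi=\max\{\alpha,\psi\}$. We have $\psi(t)<t$ for small $t>0$, and $F<0$ on $(0,1]$. So we can fix $0<\alpha<\min\{1,Z^{-2}\}$ such that $\psi(\alpha)<\alpha$ and
\begin{equation}\label{pot}
\int_\alpha^{\alpha'}(\Psi(t)-t)\,dt<0\qquad\text{for all }\alpha'\in(\alpha,1].
\end{equation}

Let $\phi$ be the one-dimensional marginal of $\varphi$. Define functions $\vartheta_i$ on $\R$, equal to $\alpha$ on $(-\infty,0]$, by $\vartheta_0=1$ and $\vartheta_{i+1}=\Psi(\phi*\vartheta_i)$ on $(0,\infty)$. They are non-decreasing in the argument, and they decrease with $i$ to a function $\vartheta\le\Psi(\phi*\vartheta)$.

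Suppose that $\alpha':=\vartheta(+\infty)>\alpha$. Let $t_1,t_2,\zeta$ be independent, the first two with law $d\vartheta/(\alpha'-\alpha)$ and the last with density $\phi$. By symmetry, $\p(t_1\le t_2+\zeta)=1/2$. For the absolutely continuous function $y=\phi*\vartheta$, this means that $\int(\vartheta-\alpha)\,dy=(\alpha'-\alpha)^2/2$. Therefore
$$
\int_\alpha^{\alpha'}t\,dt=\int\vartheta\,dy\le\int\Psi(y)\,dy=\int_\alpha^{\alpha'}\Psi(t)\,dt,
$$
contrary to (\ref{pot}). Hence $\vartheta\equiv\alpha$, and there is $k$ with $\psi(\phi*\vartheta_{k-1}(1))<\alpha$.

Define $\vartheta_i^{t}$ on $\R^d$ in the same way, with $\varphi$ in place of $\phi$ and the ball $|x|\le t$ in place of the half-line. By induction on $i$,
$$
\varphi*\vartheta_i^t(t\mathbf e_1+x)\to\phi*\vartheta_i(x_1),\qquad t\to\infty,
$$
locally uniformly in $x$. Indeed, convolution with $\varphi$ turns local $L^1$ convergence into locally uniform convergence. By rotation invariance, there is $\ell_0$ such that $\psi(\varphi*\vartheta^t_{k-1})\le\alpha$ on $t\le|x|\le t+1$ for all $t\ge\ell_0$.

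If $h_i\le\alpha$ on $|x|\le t$, then $h_{i+n}\le\vartheta^t_n$ for all $n$, by monotonicity. For $t\ge\ell_0$ it follows that $h_{i+k}\le\alpha$ on $|x|\le t+1$. Starting from $t=\ell$, we get the lemma for $n=0$. The general case follows by induction from $\psi(q)\le(Zq)^2/2$.
\end{proof}

Take $\ell=\sqrt{\log\rho}$, and apply the lemma with $i=\lceil2\ell\rceil$ and $n=\lfloor\ell/(2D)\rfloor$. For large $\rho$ we get an integer $j=O(\ell)$ such that
\begin{equation}\label{small}
h_j(x)\le\rho^{-2},\qquad|x|\le2\ell+D .
\end{equation}
Let $B(z,t)$ denote a closed ball, and let $G^z$ be $G$ without the vertices in $B(z,\ell)$. Call $z$ {\it open} if no vertex in $B(z,2\ell)$ survives $j+1$ rounds of peeling in $G^z$. This event is determined by the graph in $B(z,C_1\ell)$, where $C_1$ does not depend on $\rho$ and $C_1\ell\ge2\ell+(j+1)D$. Deleting vertices preserves it.

\begin{lemma}\label{l:open}
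$\p(z\text{ is open})\to1$ as $\rho\to\infty$.
\end{lemma}

\begin{proof}
Let $z=0$. Insert a point $x$ with $\ell<|x|\le2\ell$, and explore its neighbourhood in $G^0$ to depth $j+1$, as in Section \ref{s:t1}. The size of the exploration tree has fourth moment $e^{O(j)}=\rho^{o(1)}$. So the neighbourhood has two or more edges outside this tree with probability at most $\rho^{-2+o(1)}$.

Suppose that there is at most one such edge, and that $x$ survives $j+1$ rounds. Then at least $d+1\ge3$ children of $x$ survive $j$ rounds. The subtree of one of them contains no end of the extra edge, and is therefore $j$-full. By the domination by $T_x$ and (\ref{small}), such a child exists with probability at most $Z\,\varphi*h_j(x)\le Z\rho^{-2}$. By the Mecke formula, the mean number of survivors in $B(0,2\ell)$ is at most $\rho^{-1+o(1)}$.
\end{proof}

{\it Proof of Theorem \ref{t:3} (i).} Consider the lattice $(\ell/\sqrt d)\Z^d$ and the cubic cells centred at its sites. The cell of $z$ lies in $B(z,\ell)$. If $z,z'$ are nearest neighbours, then $B(z',\ell)\subset B(z,2\ell)$. For large $\rho$, an edge of $G$ can join only cells that coincide or touch.

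We use a standard fact on site percolation in $\Z^d$, $d\ge2$. If the range of dependence is fixed and sites are open with probability close enough to one, then almost surely there is a unique infinite open cluster $\mathcal I$, and its complement has only finite components, even for adjacency in the $\ell^\infty$ distance. This is Peierls' argument, combined with \cite{LSS} and the connectedness of outer boundaries \cite{Tim}. By Lemma \ref{l:open}, it applies to the open sites for all $\rho\ge\rho_0$. Fix such a $\rho$.

Call $z$ a {\it seed} if $X\cap B(z,\ell)=\emptyset$. Conditioning on this event amounts to deleting vertices, which can only enlarge $\mathcal I$. So $0$ is a seed in $\mathcal I$ with positive probability. By ergodicity, $\mathcal I$ almost surely contains a seed.

Remove from $G$, one at a time and as long as possible, vertices of $\La$ of current degree at most $d$. Let $\CC_\La$ be the remaining graph. Suppose that $z$ is open, $B(z,C_1\ell)\subset\La$, and $\CC_\La$ avoids $B(z,\ell)$. A vertex of $\CC_\La$ in $B(z,2\ell)$ would then survive $j+1$ rounds in $G^z$, so there is none. We apply this along an open path from a seed. It shows that, for every $z\in\mathcal I$, the graph $\CC_\La$ avoids the cell of $z$ once $\La$ contains a large enough ball around $z$.

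Let $\CC'_\La$ be the union of the components of $\CC_\La$ that meet the complement of $\La$. Every site outside $\mathcal I$ is enclosed by finitely many sites of $\mathcal I$. So for every site $z$ there is an almost surely finite radius $t_z$, with a law not depending on $z$, such that $\CC'_\La$ avoids the cell of $z$ whenever $B(z,t_z)\subset\La$. By dominated convergence, the mean number of edges of $\CC'_\La$ meeting $\La$ is $o(|\La|)$ as $L\to\infty$.

Put $u_x=0$ on $\CC'_\La$ and $u_x=-Ax$ on the rest of $\CC_\La$. The springs of $\CC_\La\setminus\CC'_\La$ then have zero elongation. Now put back the removed vertices in reverse order. Each brings at most $d$ springs, whose directions are almost surely linearly independent. So its displacement can be chosen to make their elongations zero. The resulting $u$ is supported in $\La$, and only the springs of $\CC'_\La$ contribute to its energy, each by the bounded amount $a_e^2$. Hence $\E\,\EE_\La(A,0)=o(|\La|)$, and $W_\rho(A,0)=0$. \qed

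\end{document}
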